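# How Far Path Delays Cancel Non-White Confounders in Linear Granger Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known edge delays can rule out a spurious Granger causal edge when the hidden confounders are white. Bahadori and Liu, who introduced this path delay criterion, suggested that it stays approximately valid for non-white confounders. We determine its worst-case error exactly. We consider stable linear networks with mutually uncorrelated noises, each having a spectral density that varies by a factor of at most $\kappa$. The supremum of the population Granger causality, computed from the infinite past, in a direction excluded by the delays is an explicit number $\Gamma(\kappa)$. It behaves like $(\log\kappa)^2/8$ as $\kappa\to1$ and like $\log\kappa-O(1)$ as $\kappa\to\infty$. When the network size and the memory of the confounders are unrestricted, the supremum stays the same however negative the path delays are. If no observed series receives a confounder earlier than the target does, it falls to the logarithm of Specht's ratio.

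## 1 Introduction

Time series recorded in climate science, neuroscience or social networks usually share causes that nobody measures. Such a cause can make one series help to predict another on which it has no influence. Granger causality [9] then reports an edge that does not exist.

Bahadori and Liu [3] proposed to exclude such edges using prior knowledge of delays. Along a confounding path from $X$ to $Y$, one adds the delays of the forward edges and subtracts those of the backward edges. A path whose total is not positive should carry no information from the past of $X$ to the present of $Y$. Their Theorem 3.1 assumes that the hidden series are white. For non-white series, they argue informally that the additional paths are long and attenuated, so that the theorem should hold approximately.

Real confounders are seldom white, and this raises two questions: (i) how strong can an excluded edge be, and (ii) does the worst case improve when the path delays are more negative or when more series are observed?

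We answer both for stable linear networks with mutually uncorrelated noises, at the population level and with the whole past available. Non-whiteness is measured by the ratio $\kappa$ between the largest and smallest values of a noise spectrum.

For the first question, we prove an upper bound $\Gamma(\kappa)$ that does not depend on the graph or its coefficients. We then construct networks that come arbitrarily close to it. The best bound we know to follow from earlier work is the logarithm of the Kantorovich constant. It is strictly larger for every $\kappa>1$, and asymptotically twice as large as $\kappa\to1$.

The answer to the second question is negative. Our examples exist for arbitrarily negative path delays, with autoregressive confounders whose order grows with the delay. Observing early indicators of the confounders even makes the worst case worse. Without them, the excluded series can divide the prediction error variance by a factor of order at most $\kappa/\log\kappa$. With them, the factor can be of order $\kappa$.

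Section 2 sets up the model and reviews earlier work. Section 3 gives the upper bound and Section 4 the matching examples. Section 5 lists numerical values. Full proofs are in Section 7.

## 2 Preliminaries and Related Work

We write $\int$ for the average over $\omega\in(-\pi,\pi)$, and we normalize spectral densities so that $\int f$ is the variance.

Consider a finite directed graph with observed nodes $O$ and hidden nodes $H$. Loops and parallel edges are allowed. Each edge $e$ has a real coefficient $\alpha_e$ and an integer delay $\tau_e\ge1$. The time series are the stationary solution of
$$X_v(t)=\sum_{e:\,v'\to v}\alpha_eX_{v'}(t-\tau_e)+\varepsilon_v(t).\tag{2.1}$$
We use the same name for a node and its series. Put $B(z)_{vv'}=\sum_{e:v'\to v}\alpha_ez^{\tau_e}$.

**Definition 2.1.** *The system (2.1) is a $\kappa$-network if:*

1. *$I-B(z)$ and its hidden block $I-B_{HH}(z)$ are invertible for $|z|\le1$;*
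2. *the noises are real, centered, weakly stationary and mutually uncorrelated at all lags;*
3. *each $\varepsilon_v$ has a spectral density with values in $[\nu_v,\kappa\nu_v]$ for some $\nu_v>0$.*

White noises have $\kappa=1$. An autocorrelated confounder without parents is represented by a node with non-white noise. For example, an AR(1) confounder with coefficient $1/2$ has $\kappa=9$.

Fix a target $Y\in O$ and a set $\mathcal X\subseteq O\setminus\{Y\}$. Let $\mathcal P_{\rm full}$ be the closed linear span of the observed variables at times $t<0$. Let $\mathcal P_{\rm red}$ be the corresponding span without $\mathcal X$. Let $\sigma^2_{\rm full}$ and $\sigma^2_{\rm red}$ be the squared distances from $Y(0)$ to these spaces. Geweke's measure of Granger causality [8] is
$$F(\mathcal X\to Y)=\log\frac{\sigma^2_{\rm red}}{\sigma^2_{\rm full}}.$$

Two classical constants will appear, those of Kantorovich and Specht [15]:
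$$\mathrm{Ka}(\kappa)=\frac{(\kappa+1)^2}{4\kappa},\qquad \mathrm{Sp}(\kappa)=\max_{0\le\theta\le1}\frac{1+(\kappa-1)\theta}{\kappa^{\theta}}=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\log\kappa}.$$

Graphical work on hidden confounders has concentrated on exact statements. Eichler [7] derives non-causality from m-separation, and [3] adds delays to that criterion. Mastakouri, Schölkopf and Janzing [12] also use lags, and they note that memory in a hidden cause destroys the separations they need. Hochsprung, Runge and Gerhardus [11] use lags to identify causal effects. These results do not bound the strength of an edge once exact separation fails.

On the quantitative side, Anderson, Deistler and Dufour [2] prove that small measurement noise distorts Granger causality only slightly. Alexandre and Finc [1] assess an edge by searching a fixed family of simulated hidden drivers. The closest bound is due to Cleveland [4]. If two quadratic norms have a ratio of squares that varies by a factor of at most $\kappa$, then projecting with the wrong one multiplies the squared error by at most $\mathrm{Ka}(\kappa)$. Combined with the criterion for white noise, this gives $F\le\log\mathrm{Ka}(\kappa)$.

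Our proofs use three classical ideas. The link between prediction and weighted bounds for conjugate functions is due to Helson and Szegő [10]. Obtaining sharp constants from a pointwise majorant and the mean value property follows Pichorides [13]. Averaging an operator over symmetries is used as in Rudin [14].

## 3 Bounding the effects of non-white confounders

We begin with an example that fixes how the criterion must be read. Paths have to be allowed to revisit nodes, as they are in [7].

**Example 3.1.** *Let $Z$ be hidden white noise of variance one, and let $U(t)=Z(t-1)$ be hidden. For $\beta>1$, observe*
$$Y(t)=Z(t-1)+\beta U(t-1),\qquad X(t)=Z(t-2).$$
*Add small white noises to the three equations. Is the edge $X\to Y$ absent?*

**Solution.** No. Both hidden series are white, and the two self-avoiding paths from $X$ to $Y$ have delays $-1$ and $0$. However, $\sigma^2_{\rm red}\ge\beta^2$ by the Kolmogorov–Szegő formula. As the added noises vanish, $Y(-1)-\beta X(-1)$ recovers $Z(-2)$, so $\sigma^2_{\rm full}\to1$. Thus $F$ can be arbitrarily large. The responsible walk is $X\leftarrow Z\to U\to Y\leftarrow Z\to U\to Y$, which has delay $+1$.

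**Definition 3.1.** *A walk may repeat nodes and edges, and may traverse edges in either direction. Its delay is the sum of the delays of its forward edges minus the sum for its backward edges.*

*A walk from $\mathcal X$ to $Y$ is connecting if its last edge points into $Y$, its intermediate non-colliders are hidden, and its colliders lie in $O\setminus\mathcal X$. A tail is the whole walk, or the part from one of its colliders onwards.*

*The set $\mathcal X$ is **delay-separated** from $Y$ if every connecting walk has a tail of delay at most $0$. It has **margin** $D\ge0$ if every connecting walk has delay at most $-D$.*

Margin $0$ is the criterion of [3], read with walks. It implies delay separation. Our upper bounds need only delay separation, while our examples have any prescribed margin.

**The Reflection Operator** Call $f$ *admissible* if it is even and measurable with $1\le f\le\kappa$. For a real sequence $y\in\ell^2(\mathbb Z)$, put
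$$\hat y(\omega)=\sum_ty(t)e^{it\omega},\qquad\|y\|_f^2=\int f|\hat y|^2.$$
Writing $\delta_t$ for the unit sequence at $t$, define
$$M_\lambda y=y(0)\delta_0+\lambda\sum_{t\ge1}y(t)(\delta_t+\delta_{-t}),\qquad N(\kappa)=\inf_{\lambda\in\mathbb R}\ \sup_{f\text{ admissible}}\|M_\lambda\|_f.$$
Here $\|M_\lambda\|_f$ is the operator norm with respect to $\|\cdot\|_f$.

**Lemma 3.1.** *If $\mathcal X$ is delay-separated from $Y$ in a $\kappa$-network, then $F(\mathcal X\to Y)\le2\log N(\kappa)$.*

*Proof.* See Section 7.1. After the noises are aligned in time, $M_\lambda$ turns the error of a predictor that uses $\mathcal X$ into the error of a predictor that does not.

**The Constant** For $\kappa>1$ and $0<b<\pi/2$, define the positive numbers $a,u,\mu$ by
$$a=\tfrac12\arcsin\frac{\sin2b}{\kappa},\qquad u^2=\frac{\sin a\sin b}{\cos(b-a)},$$
$$\mu^2=\max_{0\le\theta\le1}\Big(1-\theta+\frac\theta\kappa\Big)\frac{\cos b\,\sin\big(a+\theta(b-a)\big)}{\sin a\,\cos\big(b-\theta(b-a)\big)}.$$
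Set $\Gamma(1)=0$ and, for $\kappa>1$,
$$r(b)=\frac{\mu+u}{1+u\mu},\qquad\Gamma(\kappa)=2\log\min_{0<b<\pi/2}r(b).\tag{3.1}$$

**Lemma 3.2.** *The minimum in (3.1) is attained, and $2\log N(\kappa)=\Gamma(\kappa)$.*

*Proof.* See Section 7.2. The worst spectra take only the values $1$ and $\kappa$, and the extremal sequences come from a conformal change of variable into a strip.

The two lemmas give the upper bound.

**Theorem 3.1.** *In every $\kappa$-network, every set $\mathcal X$ that is delay-separated from $Y$ satisfies*
$$F(\mathcal X\to Y)\le\Gamma(\kappa).$$

The theorem permits feedback, hidden mediators and non-white noise at every node. It bounds the joint contribution of all the series in $\mathcal X$, however many there are. For $\kappa=1$ it gives exact non-causality.

## 4 Sharpness of the bound

The examples are built from the following objects.

**Definition 4.1.** *A design is a finite family $(f_i,x_i,y_i)$, with $f_i$ admissible, $x_i\in\ell^2$ real, and $y_i$ real and finitely supported, such that*
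$$\sum_ix_i(s)y_i(t)=\mathbf 1\{s=t=0\}\qquad\text{for all }s\in\mathbb Z,\ t\ge0.\tag{4.1}$$
*Its cost is $\sum_i\|x_i\|_{1/f_i}\|y_i\|_{f_i}$.*

Each index will become a confounder with spectrum close to $f_i$. The $y_i$ describe a good predictor that uses $X$. The $x_i$ certify that no good predictor exists without $X$.

**Lemma 4.1.** *Suppose that a design has cost less than $c$. For every integer $D\ge0$ there is a $\kappa$-network in which a single series $X$ has margin $D$ and $F(X\to Y)>-2\log c$. Its hidden nodes are Gaussian autoregressions without parents. Its observed nodes have white Gaussian noise and no children. If every $y_i$ vanishes for $t\ge1$, only $X$ and $Y$ are observed.*

*Proof.* The network is written down in Section 7.3.

**Lemma 4.2.** *For every $c>1/N(\kappa)$ there is a design of cost less than $c$.*

*Proof.* See Section 7.4. By duality, an obstruction to cheap designs is a bilinear form that is bounded for all admissible spectra. Averaging reduces this form to one of the operators $M_\lambda$.

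Combining these lemmas with Lemma 3.2 and Theorem 3.1 gives the main result.

**Theorem 4.1.** *Fix $\kappa>1$ and an integer $D\ge0$. Over all $\kappa$-networks in which a single series $X$ has margin $D$,*
$$\sup F(X\to Y)=\Gamma(\kappa).$$
*The supremum is approached by Gaussian networks with autoregressive confounders in which no observed series influences any series.*

We next identify the role of the other observed series. Say that an observed node $o\ne Y$ *leads* $Y$ if some hidden node has directed walks to $o$ and to $Y$, both with hidden intermediate nodes, and the walk to $o$ has the smaller delay.

**Theorem 4.2.** *Let $\kappa>1$. In a $\kappa$-network in which no observed node leads $Y$, every delay-separated set satisfies*
$$F(\mathcal X\to Y)\le\log\mathrm{Sp}(\kappa).$$
*For every integer margin $D\ge0$, this value is approached by networks with only two observed series.*

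*Proof.* See Section 7.5.

**Proposition 4.1.** *For every $\kappa>1$,*
$$\log\mathrm{Sp}(\kappa)<\Gamma(\kappa)<\log\mathrm{Ka}(\kappa)\qquad\text{and}\qquad\Gamma(\kappa)\ge\log(\kappa/9).$$
*As $\kappa\to1$, $\Gamma(\kappa)=\frac18(\log\kappa)^2+O\big((\log\kappa)^3\big)$.*

*Proof.* See Section 7.6.

**Remarks**

1. The number $\Gamma(\kappa)$ is the optimal threshold for a sensitivity analysis. A population value $F>\Gamma(\kappa)$ cannot come from a delay-separated series in any $\kappa$-network, and no smaller threshold has this property.
2. The approximate validity suggested in [3] holds uniformly for nearly white noises, with an error of second order in $\log\kappa$. At fixed $\kappa$, a large margin alone gives no attenuation. The order of the autoregressions in our examples grows with $D$, so this statement does not cover confounders of a fixed order.
3. Since $\mathrm{Sp}(\kappa)\sim\kappa/(e\log\kappa)$ and $e^{\Gamma(\kappa)}\ge\kappa/9$, leading series raise the worst ratio of prediction errors by a factor of order $\log\kappa$.
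4. The upper bounds concern the infinite past. The lower bounds also hold for every maximal lag $L\ge1$. Indeed, the full predictor in our examples uses only lag one, and shortening the past can only increase the reduced error.

## 5 Numerical Values

Table 1 gives rounded evaluations of the three formulas. No proof depends on them.

Table 1: Bounds on Granger causality in a direction excluded by the delays.

| $\kappa$ | AR(1) coefficient with this $\kappa$ | $\log\mathrm{Sp}(\kappa)$ | $\Gamma(\kappa)$ | $\log\mathrm{Ka}(\kappa)$ |
|---|---|---|---|---|
| 2 | 0.17 | 0.060 | 0.063 | 0.118 |
| 4 | 0.33 | 0.23 | 0.27 | 0.45 |
| 9 | 0.50 | 0.57 | 0.71 | 1.02 |
| 100 | 0.82 | 2.11 | 2.76 | 3.24 |

At $\kappa=9$, a series that influences nothing and passes the delay criterion with any margin can roughly halve the prediction error variance of the target.

## 6 Conclusion

We found the exact worst-case error of the path delay criterion in stable linear networks with mutually uncorrelated noises of bounded spectral ratio. The error is of second order near white noise and is not reduced by a margin alone. It is strictly larger when observed series may lead the target. The optimal constant for a fixed number of confounders, and upper bounds for nonlinear networks, are left for future work.

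## 7 Supplementary Materials

### 7.1 Proof of Lemma 3.1

**Step 1: eliminating the hidden nodes.** For $o\in O$, write $v\leadsto_ko$ if there is a nonempty directed walk of delay $k$ from $v$ to $o$ with hidden intermediate nodes. Say that $v$ *feeds* $o$ at lag $k$ if $v\in H$ and $v\leadsto_ko$, or if $v=o$ and $k=0$. Solving for the hidden series gives
$$X_o(t)=\sum_{v\in O,\,k\ge1}A_{ov}(k)X_v(t-k)+R_o(t),\qquad R_o(t)=\sum_{v,k}G_{ov}(k)\varepsilon_v(t-k).$$
Here $A_{ov}(k)\neq0$ only if $v\leadsto_ko$, and $G_{ov}(k)\ne0$ only if $v$ feeds $o$ at lag $k$.

The matrix $I-A(z)$ is the Schur complement of $I-B_{HH}(z)$ in $I-B(z)$. Both it and its inverse are therefore analytic near the closed unit disc. Hence $\mathcal P_{\rm full}$ is the closed span of the $R_o(t)$ with $t<0$.

**Step 2: the component of the target.** Form a bipartite graph. On one side are $R_Y(0)$ and all $R_o(t)$ with $t<0$. On the other side are all $\varepsilon_v(s)$. Join $R_o(t)$ to $\varepsilon_v(t-k)$ when $v$ feeds $o$ at lag $k$.

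Let $\mathcal C$ be the component of $R_Y(0)$. Let $C$ be the set of nodes $v$ such that some $\varepsilon_v(s)$ lies in $\mathcal C$, and put $J=C\cap O$. For observed $o$, the only possible neighbor of $\varepsilon_o(s)$ is $R_o(s)$. So one of these lies in $\mathcal C$ exactly when the other does.

We claim that no $o\in J$ lies in $\mathcal X$ or satisfies $X\leadsto_ko$ for some $X\in\mathcal X$. Otherwise, take a shortest path from such an $R_o(t)$ to $R_Y(0)$. Its noise vertices belong to hidden nodes. Replace each of its edges by a directed walk that defines that edge.

The result is a possibly empty walk from $o$ to $Y$. Its colliders correspond to the intermediate vertices $R_{o'}(t')$, and by minimality they lie outside $\mathcal X$. The part from $R_{o'}(t')$ onwards has delay $-t'>0$, and the whole walk has delay $-t$. If $o\in\mathcal X$, then $t<0$. If $o\notin\mathcal X$, prepend the walk $X\leadsto_ko$. In both cases we get a connecting walk whose tails all have positive delay, which contradicts delay separation.

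The claim gives
$$Y(0)-R_Y(0)\in\mathcal P_{\rm red},\qquad R_o(t)\in\mathcal P_{\rm red}\quad(o\in J,\ t<0).\tag{7.1}$$

**Step 3: aligning the noises.** Suppose first that $\mathcal C$ contains both $\varepsilon_v(s)$ and $\varepsilon_v(s-p)$ for some $p\ge1$. The time shift by $-p$ maps the bipartite graph into itself, so it maps $\mathcal C$ into itself. Each noise indexed by $C$ then occurs in $\mathcal C$ at arbitrarily early times. Consequently it feeds only nodes of $J$. Conversely, the nodes of $J$ are fed only from $C$.

The families $(R_o)_{o\in J}$ and $(R_o)_{o\notin J}$ are thus uncorrelated. By (7.1), the projection of $Y(0)$ on $\mathcal P_{\rm full}$ lies in $\mathcal P_{\rm red}$, and $F=0$. This suffices, because $M_\lambda\delta_0=\delta_0$ implies $N(\kappa)\ge1$.

In the remaining case, each $v\in C$ occurs at a single time $s_v$. Put
$$\xi_v(t)=\varepsilon_v(t+s_v)/\sqrt{\nu_v},$$
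which has an admissible spectral density $f_v$. For $o\in J$, put $d_o=-s_o$. Then $d_Y=0$, and there are vectors $\mathbf c_o\in\mathbb R^C$ with
$$R_o(t)=\mathbf c_o\cdot\xi(t+d_o)\qquad(o\in J).$$

If $v\in C$ feeds $o\notin J$ at lag $k$, then $R_o(s_v+k)$ is not a vertex, so $s_v+k\ge0$. Hence for $o\notin J$ and $t<0$, the variable $R_o(t)$ involves $\xi$ only at negative times.

**Step 4: reflecting a predictor.** Let $e$ be $R_Y(0)$ minus a finite linear combination of the $R_o(t)$ with $t<0$. The infimum of $\operatorname{Var}e$ is $\sigma^2_{\rm full}$. Write
$$e=\sum_ty(t)\cdot\xi(t)+e',$$
where $e'$ involves only noises outside $C$. For $t\ge0$, let $\mathcal W_t=\operatorname{span}\{\mathbf c_o:o\in J,\ d_o>t\}$. Step 3 shows that
$$y(0)\in\mathbf c_Y+\mathcal W_0,\qquad y(t)\in\mathcal W_t\quad(t\ge1).\tag{7.2}$$

By (7.1), $\mathbf c\cdot\xi(s)\in\mathcal P_{\rm red}$ whenever $\mathbf c\in\mathcal W_t$ and $s\le t$. Therefore
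$$y(0)\cdot\xi(0)+\lambda\sum_{t\ge1}y(t)\cdot\big(\xi(t)+\xi(-t)\big)\in Y(0)+\mathcal P_{\rm red}.$$
It follows that
$$\sigma^2_{\rm red}\le\sum_{v\in C}\|M_\lambda y_v\|_{f_v}^2\le\sup_f\|M_\lambda\|_f^2\cdot\operatorname{Var}e.$$
Take the infimum over $e$ and $\lambda$. ∎

### 7.2 Proof of Lemma 3.2

For $\kappa=1$, the choice $\lambda=0$ gives $N(1)=1$. Let $\kappa>1$ and put $n(\lambda)=\sup_f\|M_\lambda\|_f$. This function is finite and convex. We first show that
$$n(\lambda(b))=r(b),\qquad\text{where }\lambda(b)=u\,r(b).\tag{7.3}$$

Since $\sin2a<\sin2b$ and $a<\pi/4$, we have $a<b$ and $a+b<\pi/2$. Put
$$\gamma^2=\frac{u^2}{1-u^2}=\tan a\tan b,\qquad h(w)=\frac{\cos b\,\sin w}{\sin a\,\cos(a+b-w)}.$$
The relation $\sin b\cos b=\kappa\sin a\cos a$ gives
$$\kappa\gamma^2=\frac{\sin^2b}{\cos^2a}<1.\tag{7.4}$$
With $w_\theta=a+\theta(b-a)$ and $m_\theta=1-\theta+\theta/\kappa$, we have $\mu^2=\max_\theta m_\theta h(w_\theta)$.

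**Step 1: completing the square.** Write $\lambda=\lambda(b)$ and $r=r(b)$. Let $\hat y=p+i\eta$ with $p,\eta$ real, and define
$$\Phi(z)=\frac{1-\lambda}{\lambda}\,y(0)+\sum_{t\ge1}\big(y(t)-y(-t)\big)z^t.$$
On the circle, $\Phi=\zeta+i\eta$ with $\zeta$ real, and $\widehat{M_\lambda y}=\lambda(p+\zeta)$. Conversely, an even real $p\in L^2$ and a function $\Phi\in H^2$ with real coefficients arise from some $y$ whenever $\Phi(0)=\frac{1-\lambda}{\lambda}\int p$.

The quantity $Q_f(y)=r^{-2}\|M_\lambda y\|_f^2-\|y\|_f^2$ equals
$$\int f\big[u^2(p+\zeta)^2-p^2-\eta^2\big]=\int f(\gamma^2\zeta^2-\eta^2)-(1-u^2)\int f(p-\gamma^2\zeta)^2.\tag{7.5}$$
For fixed $y$, it is largest when $f=\kappa$ where the bracket is positive and $f=1$ elsewhere. We may therefore assume that $f=\kappa$ on a symmetric set $E$ of normalized measure $\theta$, and $f=1$ off $E$. Then $\int1/f=m_\theta$.

**Step 2: a majorant.** Write
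$$\mathbf 1_E=\theta+g_E+\overline{g_E},$$
where $g_E\in H^2$ has real coefficients and $g_E(0)=0$. Put
$$w(z)=a+(b-a)\big(\theta+2g_E(z)\big),\qquad\Phi_*=\cos(a+b-w).$$
Then $w(0)=w_\theta$ and $a\le\operatorname{Re}w\le b$. Almost everywhere on the circle, $\operatorname{Re}w$ equals $b$ on $E$ and $a$ off $E$. On this strip $\Phi_*\ne0$ and $h$ is bounded.

Almost everywhere on the circle we have
$$\gamma^2h(w)\Phi_*=\frac{\sin b}{\cos a}\sin w=f\big(\gamma^2\operatorname{Re}\Phi_*+i\operatorname{Im}\Phi_*\big).\tag{7.6}$$
To check this, consider the two sides of the strip.

- At $w=a+is$, we have $\Phi_*=\cos b\cosh s+i\sin b\sinh s$. Both sides equal $\tan a\sin b\cosh s+i\sin b\sinh s$.
- At $w=b+is$, we have $\Phi_*=\cos a\cosh s+i\sin a\sinh s$. By (7.4), both sides equal $(\sin^2b/\cos a)\cosh s+i\kappa\sin a\sinh s$.

At a fixed point of the circle, consider the real quadratic form
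$$(\zeta,\eta)\mapsto\gamma^2\operatorname{Re}\big(h(w)(\zeta+i\eta)^2\big)-f(\gamma^2\zeta^2-\eta^2).$$
By (7.6), its gradient vanishes at the nonzero vector $\Phi_*$. Its trace is $f(1-\gamma^2)>0$. So it is positive semidefinite. Since $h(w)\Phi^2\in H^1$, the mean value property gives
$$\int f(\gamma^2\zeta^2-\eta^2)\le\gamma^2h(w_\theta)\Phi(0)^2.\tag{7.7}$$

Equality holds for real multiples of $\Phi_*$, provided that $\Phi_*\in H^2$. To verify this, choose $2<q<\pi/(b-a)$. Suitable rotations of $e^{\pm iqw}$ have positive real part. An analytic function on the disc with positive real part lies in $H^s$ for all $0<s<1$ [6, Theorem 3.2]. Hence $e^{\pm iw}\in H^2$, and so $\Phi_*\in H^2$.

**Step 3: the norm.** By the Cauchy–Schwarz inequality,
$$\int f(p-\gamma^2\zeta)^2\ge\frac{\big(y(0)-\gamma^2\Phi(0)\big)^2}{m_\theta},\tag{7.8}$$
with equality when $p-\gamma^2\zeta$ is a multiple of $1/f$. Our choice of $\lambda$ gives
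$$\Phi(0)=\frac{(1-u^2)\,y(0)}{u(\mu+u)},\qquad y(0)-\gamma^2\Phi(0)=\frac{\mu\,y(0)}{\mu+u}.$$
Substituting (7.7) and (7.8) into (7.5),
$$Q_f(y)\le\frac{(1-u^2)\,y(0)^2}{(\mu+u)^2}\Big(h(w_\theta)-\frac{\mu^2}{m_\theta}\Big)\le0.$$

For equality, choose a symmetric set $E$ whose measure $\theta$ maximizes $m_\theta h(w_\theta)$. Let $\Phi$ be the real multiple of $\Phi_*$ with $\Phi(0)=(1-\lambda)/\lambda$. Let $p=\gamma^2\zeta+c'/f$, with $c'$ chosen so that $\int p=1$. The corresponding $y$ is nonzero and has $Q_f(y)=0$. This proves (7.3).

**Step 4: minimizing over $\lambda$.** As $b\to0$, we have $u\sim b/\sqrt\kappa$. Also $h(w_\theta)=1+(\kappa-1)\theta+O(b^2)$, uniformly in $\theta$. Thus $\mu=\sqrt{\mathrm{Ka}(\kappa)}+O(b^2)$. Since
$$r=\mu-\frac{(\mu^2-1)u}{1+u\mu},$$
the value $r(b)$ tends to $\sqrt{\mathrm{Ka}(\kappa)}$ and is strictly smaller for small $b$. Moreover $\lambda(b)\to0$.

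By (7.4), $u<(\kappa+1)^{-1/2}$ for all $b$, and $u$ tends to this bound as $b\to\pi/2$. In the same limit $h(w_\theta)\to\kappa$ for each $\theta>0$, so $\liminf\mu\ge\sqrt\kappa$. As $r$ increases with $\mu$,
$$\liminf_{b\to\pi/2}r(b)\ge\frac{\sqrt{\kappa(\kappa+1)}+1}{\sqrt\kappa+\sqrt{\kappa+1}}=\sqrt{\mathrm{Ka}(\kappa)}+\frac{(\kappa-1)(\sqrt{\kappa+1}-\sqrt\kappa)^2}{2\sqrt\kappa}.$$

Fix $b_0$ with $r(b_0)<\sqrt{\mathrm{Ka}(\kappa)}$. We can then choose $b_1$ near $0$ and $b_2$ near $\pi/2$ such that
$$r(b_1),\,r(b_2)>r(b_0),\qquad\lambda(b_1)<\lambda(b_0)<\lambda(b_2).$$
By (7.3) and convexity, $n$ attains its global minimum in $[\lambda(b_1),\lambda(b_2)]$. By continuity, each point of this interval equals $\lambda(b)$ for some $b$. Hence $N(\kappa)=\min_br(b)$. ∎

### 7.3 Proof of Lemma 4.1

We make three changes to the design, each of which preserves (4.1).

1. Replace each $1/f_i$ by a Fejér mean of high order. These means are even, lie in $[1/\kappa,1]$ and converge almost everywhere. The cost therefore stays below $c$.
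2. Discard zero terms, and rescale $x_i$ and $y_i$ reciprocally so that $\|x_i\|_{1/f_i}=\|y_i\|_{f_i}$. Now $\sum_i\|x_i\|^2_{1/f_i}$ and $\sum_i\|y_i\|^2_{f_i}$ are both less than $c$.
3. Replace $\omega$ by $(D+1)\omega$ in $f_i$, $\hat x_i$ and $\hat y_i$. The norms are unchanged, and $y_i(t)=0$ for $-D\le t\le-1$.

Let the $Z_i$ be independent hidden Gaussian series with spectra $f_i$. Each $1/f_i$ is a positive trigonometric polynomial. By the Fejér–Riesz factorization, $Z_i$ is a stable autoregression.

Write $Z$, $x$ and $y$ for the vectors indexed by $i$. Let $y$ be supported in $[-q,q]$, and put $\tau=q+2$. Observe
$$\begin{aligned}
Y(t)&=y(0)\cdot Z(t-\tau)+\varepsilon_Y(t),\\
W_k(t)&=y(k)\cdot Z(t+1+k-\tau)+\varepsilon_k(t)\qquad(1\le k\le q),\\
X(t)&=\sum_{k=D+1}^qy(-k)\cdot Z(t+1-k-\tau)+\varepsilon_X(t),
\end{aligned}$$
where the added noises are independent, white and Gaussian with variance $\sigma^2$. Omit $W_k$ if $y(k)=0$. All delays are positive and the graph is acyclic, so this is a $\kappa$-network.

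*Margin.* A connecting walk starts backwards along an edge $Z_i\to X$, whose delay is at least $\tau+D$. Each passage through a collider contributes zero, because all edges into $Y$, or into a given $W_k$, have equal delays. The last edge contributes $\tau$. The total is at most $-D$.

*Full error.* Up to the added noises,
$$Y(0)+\sum_kW_k(-1)+X(-1)=\sum_ty(t)\cdot Z(t-\tau).$$
Thus $\sigma^2_{\rm full}\le\sum_i\|y_i\|^2_{f_i}+(q+2)\sigma^2<c$ when $\sigma$ is small.

*Reduced error.* Let $\Xi=\sum_{i,t}k_i(t)Z_i(t-\tau)$, where $\hat k_i=\hat x_i/f_i$. Then
$$\operatorname{Cov}\big(\Xi,Z_i(s-\tau)\big)=x_i(s),\qquad\operatorname{Var}\Xi=\sum_i\|x_i\|^2_{1/f_i}<c.$$
By (4.1), $\Xi$ has covariance $1$ with $Y(0)$. It is uncorrelated with $Y(t)$ for $t\neq0$ and with every $W_k(t)$. So $\Xi\perp\mathcal P_{\rm red}$, and the Cauchy–Schwarz inequality gives $\sigma^2_{\rm red}>1/c$.

Hence $F(X\to Y)>-2\log c$. ∎

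### 7.4 Proof of Lemma 4.2

**Step 1: duality.** For finitely supported real sequences $x,y$, let $x\otimes y$ be the array $(x(s)y(t))_{s\in\mathbb Z,\,t\ge0}$. On finitely supported real arrays, define the seminorm
$$|T|_*=\inf\Big\{\sum_i\|x_i\|_{1/f_i}\|y_i\|_{f_i}:\ T=\sum_ix_i\otimes y_i,\ f_i\text{ admissible}\Big\},$$
where the sums are finite. Put $c_0=|\delta_0\otimes\delta_0|_*$. It suffices to show that $c_0N(\kappa)\le1$, and we may assume $c_0>0$.

By the Hahn–Banach theorem, some linear functional dominated by $|\cdot|_*$ takes the value $c_0$ at $\delta_0\otimes\delta_0$. Let $\Lambda(x,y)$ be its value at $x\otimes y$. This extends continuously to a bilinear form on $\ell^2$ with
$$\Lambda(\delta_0,\delta_0)=c_0,\qquad|\Lambda(x,y)|\le\|x\|_{1/f}\|y\|_f\quad\text{for all admissible }f.\tag{7.9}$$
Moreover, $\Lambda(x,y)=0$ if $y$ is supported on negative times.

**Step 2: averaging over phases.** For an even integer $m\ge2$ and a real $\varphi$, the map $\omega\mapsto m\omega+\varphi\operatorname{sgn}\omega$ is odd. It preserves normalized measure on the circle, because each half circle is wrapped $m/2$ times. Composition with this map therefore preserves admissibility. Composing transforms with it defines an operator $S_{m,\varphi}$ on real sequences.

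Apply (7.9) with the composed spectrum and average over $\varphi$. This shows that
$$\Lambda_m(x,y)=\frac1{2\pi}\int_0^{2\pi}\Lambda(S_{m,\varphi}x,S_{m,\varphi}y)\,d\varphi$$
also satisfies (7.9).

Let $j_n$ be the real sequence with transform $i\operatorname{sgn}(\omega)e^{in\omega}$. Then
$$S_{m,\varphi}\delta_t=\cos(t\varphi)\,\delta_{mt}+\sin(t\varphi)\,j_{mt}.$$
Let $x$ and $y$ be finitely supported, with $x$ even. Orthogonality in $\varphi$ gives
$$\Lambda_m(x,y)=c_0x(0)y(0)+\sum_{t\ne0}\chi(mt)\,x(t)y(t),\tag{7.10}$$
where
$$\chi(n)=\tfrac12\Lambda(\delta_n+\delta_{-n},\delta_n)+\tfrac12\Lambda(j_n-j_{-n},j_n).$$

The function $\chi$ is bounded. The sequences $\delta_n$ and $j_n$ are translates of fixed sequences in $\ell^2$. Their restrictions to nonnegative times thus tend to zero as $n\to-\infty$, and so does $\chi(n)$.

**Step 3: averaging over dilations.** Every abelian semigroup has an invariant mean [5]. For the positive integers under multiplication, this is a positive linear functional $\mathfrak m$ on bounded sequences, with $\mathfrak m(1)=1$, such that $\mathfrak m_k[\psi(nk)]=\mathfrak m_k[\psi(k)]$ for all $n\ge1$.

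For $t\ge1$, the number $\mathfrak m_k[\chi(2kt)]$ does not depend on $t$. Call it $2c_0\lambda$. For $t\le-1$, it equals $\mathfrak m_k[\chi(2knt)]$ for every $n$, and so it is zero.

Put $m=2k$ in (7.10) and apply $\mathfrak m$. We obtain
$$c_0\Big|\sum_tx(t)(M_\lambda y)(t)\Big|\le\|x\|_{1/f}\|y\|_f.$$
By density, this holds for all $y\in\ell^2$ and all even $x\in\ell^2$. Both $f$ and $M_\lambda y$ are even, so we may take $\hat x=f\,\widehat{M_\lambda y}$. This gives $c_0\|M_\lambda y\|_f\le\|y\|_f$ for every admissible $f$. Hence $c_0N(\kappa)\le1$. ∎

### 7.5 Proof of Theorem 4.2

Put $\ell=\log\kappa$.

**Upper bound.** In Section 7.1, either $F=0$ or each noise occurs at most once in $\mathcal C$. In the second case, a vertex $R_o(t)$ at distance two from $R_Y(0)$ would have $o\ne Y$ and $t<0$. Then $o$ would lead $Y$. Therefore $J=\{Y\}$, and (7.2) gives $y(0)=\mathbf c_Y$ and $y(t)=0$ for $t\ge1$.

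The Kolmogorov–Szegő formula states that the one-step linear prediction error variance for a spectrum $f$ is $\exp\int\log f$. It yields
$$\sigma^2_{\rm full}\ge\sum_v\mathbf c_{Y,v}^2\exp\int\log f_v.$$
By (7.1), we also have $\sigma^2_{\rm red}\le\sum_v\mathbf c_{Y,v}^2\int f_v$.

Concavity of the logarithm gives $\log f\ge\ell(f-1)/(\kappa-1)$ for admissible $f$. If $\int f=1+(\kappa-1)\theta$, it follows that $\exp\int\log f\ge\kappa^\theta$. The ratio of the two sums is therefore at most $\mathrm{Sp}(\kappa)$.

**Lower bound.** Let $f=\kappa$ on a symmetric set $E$ of measure $\theta$, and $f=1$ elsewhere. With $g_E$ as in Section 7.2, define $y_E$ by $\hat y_E=\exp(-\ell\,\overline{g_E})$. Since $f=\exp\big(\ell(\theta+g_E+\overline{g_E})\big)$, we have
$$y_E(0)=1,\quad y_E(t)=0\ \ (t\ge1),\quad\|y_E\|_f^2=\kappa^\theta,\quad f\hat y_E=\kappa^\theta e^{\ell g_E}.\tag{7.11}$$

Take $\theta=j/n$ and cut $(0,\pi)$ into $n$ equal intervals. For $1\le i\le n$, let $E_i$ consist of $j$ cyclically consecutive intervals starting from the $i$-th, together with their mirror images. The corresponding spectra satisfy $\sum_if_i=nV$, where $V=1+(\kappa-1)\theta$.

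Set $\hat x_i=f_i/(nV)$, and let $y_i$ be a truncation of $y_{E_i}$. Then $\sum_ix_i=\delta_0$, so (4.1) holds. We have $\|x_i\|^2_{1/f_i}=1/(n^2V)$. As the truncation lengthens, the cost tends to $(\kappa^\theta/V)^{1/2}$. Apply Lemma 4.1 and take the supremum over rational $\theta$. ∎

### 7.6 Proof of Proposition 4.1

Step 4 of Section 7.2 shows that $\Gamma(\kappa)<\log\mathrm{Ka}(\kappa)$.

**Comparison with Specht's ratio.** Let $\theta\in(0,1)$ attain the maximum defining $\mathrm{Sp}(\kappa)$, and take $E$, $f$ and $y_E$ as in (7.11). Since $M_\lambda y_E=\delta_0$, we have $\|M_\lambda\|_f^2\ge\mathrm{Sp}(\kappa)$ for every $\lambda$.

If equality held, $y_E$ would maximize $\|M_\lambda y\|_f^2-\mathrm{Sp}(\kappa)\|y\|_f^2$. Differentiating in the directions $\delta_t$ with $t\ge1$ and using (7.11) would give
$$2\lambda(\kappa-1)g_E=\mathrm{Sp}(\kappa)\,\kappa^\theta\big(e^{\ell g_E}-1\big).$$
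This is impossible, because the nonconstant analytic function $g_E$ has open range.

The norm $\|M_\lambda\|_f$ is continuous in $\lambda$ and tends to infinity with $|\lambda|$, so it attains its minimum. Hence $N(\kappa)^2>\mathrm{Sp}(\kappa)$.

**The bound $\log(\kappa/9)$.** Since $\cos a>\cos b$,
$$h(w_{1/2})=\frac{\cos b}{\sin a}\cdot\frac{\sin a+\sin b}{\cos a+\cos b}=\frac{\cos b+\kappa\cos a}{\cos a+\cos b}\ge\frac{\kappa+1}2.$$
Thus $\mu^2\ge\mathrm{Ka}(\kappa)\ge\kappa/4$. Also $u<\kappa^{-1/2}$. Therefore $r(b)\ge(1/\mu+u)^{-1}\ge\sqrt\kappa/3$ for every $b$.

**The limit $\kappa\to1$.** Uniformly in $\theta$,
$$\log\big(1+(e^\ell-1)\theta\big)-\theta\ell=\tfrac12\theta(1-\theta)\ell^2+O(\ell^3).$$
So $\Gamma(\kappa)\ge\log\mathrm{Sp}(\kappa)=\ell^2/8+O(\ell^3)$.

For the upper bound, take $b=\pi/6$. Then $b-a=\frac{\sqrt3}2\ell+O(\ell^2)$ and $u=\frac12+O(\ell)$. The function $\theta\mapsto\log\big(m_\theta h(w_\theta)\big)$ vanishes at $0$ and $1$. Its second derivative is
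$$(b-a)^2\big(\sec^2(a+b-w_\theta)-\csc^2w_\theta\big)-\frac{(1-1/\kappa)^2}{m_\theta^2}=-3\ell^2+O(\ell^3).$$
Hence $2\log\mu=3\ell^2/8+O(\ell^3)$. Finally, $r-1=(\mu-1)(1-u)/(1+u\mu)$, which gives $2\log r(\pi/6)=\ell^2/8+O(\ell^3)$. ∎
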